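\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\II}{\mathcal{I}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\Sym}{\mathcal{S}}

\title{Converse passivity theorems for random environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Converse passivity theorems show that a non-passive system is destabilized by some passive environment, constructed for that purpose. This paper shows that, for bounded linear time-invariant multiport systems, an environment drawn at random does the same. The environment is a mass--spring--damper structure with $n$ regularly distributed modes in a fixed band and independent random mode shapes (isotropic, sub-Gaussian, of full support). If its modal damping is $o(\log n/n)$, a system that fails to be passive somewhere in the band is destabilized with probability at least $1-\exp(-n^{1-o(1)})$. Almost every sequence of such environments eventually destabilizes each of these systems. For Gaussian mode shapes, and systems that are stable with the mean environment, we find the damping at which this stops. It is asymptotically $\kappa_*\log n/n$, where $\kappa_*$ solves a finite-dimensional problem and, for reciprocal systems, is an explicit function of the scattering gain. Independent environments at separate ports are treated as well.
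\end{abstract}

\section{Introduction}

The passivity theorem guarantees stable interaction with a passive environment about which nothing else is known. Its converse says that no weaker property gives the same guarantee. Colgate and Hogan \cite{CH} proved this for linear one-ports, and Stramigioli \cite{Str} gave an energy-extraction argument for nonlinear systems. Khong and van der Schaft \cite{KS17} formulated input-output versions, which their journal paper \cite{KS18} establishes for a class of linear time-varying maps. Khong and Kao \cite{KK} extended the converse to integral quadratic constraints. These results are the stated reason for the design rule that a robot should be passive at the port where it touches its surroundings.

There is a gap between the theorems and the rule. In each theorem the environment is an adversary, chosen with full knowledge of the robot. A workpiece or a building is unknown, but it has not been tuned to the robot, and it has some damping. The known converses therefore leave open whether a non-passive robot is in danger from ordinary environments or only from contrived ones. They also do not say how much damping removes the danger.

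This paper answers both questions for bounded linear time-invariant systems with any number of ports. The environment is a structure with $n$ regularly distributed modes in a band, modal damping $\gamma$, and independent random mode shapes (Section 3). Section 4 contains the two main results, which hold for a fixed system as $n\to\infty$.

The first (Theorem~\ref{thm:converse}) replaces ``every passive environment'' in the converse theorem by ``a random one''. Let $\gamma=o(\log n/n)$ and $\delta>0$. If the system is not passive at some frequency of the band, the loop has at least $n^{1-\delta}$ unstable poles, except with probability $\exp(-n^{1-\delta})$. The law of the mode shapes need only be isotropic, sub-Gaussian and of full support.

The second (Theorem~\ref{thm:sharp}) locates the boundary of the design rule. It assumes Gaussian mode shapes and stability with the mean environment. The probability of stability then jumps from zero to one at an explicit multiple of $\log n/n$. For a reciprocal system facing a single environment, the criterion is
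\begin{equation}\label{eq:rule}
\sigma(\omega)^2-1<\frac{\pi\,\mathcal M(\omega)}{\log n}\qquad\text{throughout the band}.
\end{equation}
Here $\sigma$ is the scattering gain of the system relative to the mean environment, and $\mathcal M$ is the modal overlap, that is, the number of modes per resonance bandwidth. Passivity is the condition $\sigma\le1$. Thus one random draw acts like an entire ball of uncertainty, with a radius that can be computed.

Several ingredients are borrowed. Random modal sums come from structural acoustics and wave chaos \cite{Lyon,ZAO}. The mean environment is that of Skudrzyk \cite{Sku}, and MacMartin and Hall \cite{MH} based an $H_\infty$ design method on it. The closest antecedent of \eqref{eq:rule} known to us is Schroeder's estimate of the gain at which a public address system howls \cite{Sch}. It models a scalar room response as a Gaussian process, and a logarithm of the number of fluctuations already appears in it. At the threshold studied here the relevant fluctuations are as large as the mean, so the Gaussian approximation does not apply. Random uncertainty is also the subject of probabilistic robust control \cite{TCD}. Our proofs use Cram\'er's change of measure \cite{DZ} on windows of about $\log n$ modes, as in the Erd\H{o}s--R\'enyi law \cite{ER}. Entropy rates for random spectral measures appear in \cite{GNR}. We are not aware of an earlier converse passivity theorem for random environments, or of the threshold in Theorem~\ref{thm:sharp}.

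\section{Notation and preliminaries}

Let $\Cp=\{\re s>0\}$ and $j=\sqrt{-1}$. The Euclidean and operator norms are written $|\cdot|$. Real and imaginary parts of matrices are taken entrywise. The letters $C,c$ denote positive constants that do not depend on $n$.

The system $\Sigma_1$ has a real $m\times m$ transfer function $G$ that is analytic in $\Cp$, and bounded and continuous on $\overline{\Cp}$. Time delays are thus allowed. It is passive if and only if $G(j\omega)+G(j\omega)^*\succeq0$ for all $\omega$, and it is called reciprocal if $G=G^T$. The environment $\Sigma_2$ has a stable, strictly proper, rational transfer function $Y$. The interconnection $\Sigma_1\|\Sigma_2$ is
\[
u_1=e_1-y_2,\qquad u_2=e_2+y_1,\qquad y_1=\Sigma_1u_1,\qquad y_2=\Sigma_2u_2 .
\]
By its \emph{poles} we mean the zeros of $\det(I+GY)$ in $\overline{\Cp}$. It is finite-gain stable if and only if there are none.

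The ports are partitioned into groups, each facing its own environment. The main case is that of a single group. Let $\Sym$ be the space of real symmetric matrices that are block diagonal for this partition, and let
\[
\YY=\{P+jQ:\ P,Q\in\Sym,\ P\succ0\}.
\]

\begin{defn}
$\Sigma_1$ is \emph{active at $\omega$} if $\det(I+G(j\omega)Y)=0$ for some $Y\in\YY$.
\end{defn}

For a single group this means that $G(j\omega)+G(j\omega)^*\not\succeq0$, by Lemma~\ref{lem:scatter} below. For several groups it is the failure at $\omega$ of the usual worst-case test, as in \cite{Lle,Doy}.

For $Z=P+jQ\in\YY$ define
\begin{equation}\label{eq:I}
\II(Z)=\frac\pi2\tr\big(P+P^{-1}-2I+QP^{-1}Q\big)=2\pi\sum_i\frac{r_i^2}{1-r_i^2},
\end{equation}
where the $r_i$ are the singular values of $R=(Z-I)(Z+I)^{-1}$. To see the second equality, note that $I-R^*R=4(Z+I)^{-*}P(Z+I)^{-1}$, so that
\[
(Z-I)P^{-1}(Z-I)^*=4R(I-R^*R)^{-1}R^*,
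\]
and take traces. The map $Z\mapsto R$ is a bijection from $\YY$ onto the block-diagonal complex symmetric strict contractions. The function $\II$ is continuous, vanishes only at $I$, and has compact sublevel sets in $\YY$.

\begin{lem}\label{lem:scatter}
Suppose there is a single group. Let $H\in\mathbb C^{m\times m}$ and $y=a+j\chi$, with $a>0$ and $I+yH$ invertible. Put $S=(I+yH)^{-1}(I-\bar yH)$, $\sigma=|S|$ and
\[
J=\inf\{\II(Z):\ Z\in\YY,\ \det(I+H(j\chi I+aZ))=0\}.
\]
If $H+H^*\succeq0$, then $\sigma\le1$ and $J=\infty$. Otherwise $\sigma>1$ and
\[
\frac{2\pi}{\sigma^2-1}\le J\le\frac{4\pi}{\sigma^2-1},
\]
with equality on the left if $H=H^T$.
\end{lem}

\begin{proof}
Direct calculation gives
\begin{align*}
I-SS^*&=2a(I+yH)^{-1}(H+H^*)(I+yH)^{-*},\\
I+H(j\chi I+aZ)&=(I+yH)(I-SR)(I-R)^{-1}.
\end{align*}
The first identity gives the claims on $\sigma$. By the second, the constraint is $\det(I-SR)=0$, which forces $|R|\ge1/\sigma$. This gives $J=\infty$ when $\sigma\le1$, and the lower bound otherwise.

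Let $\sigma>1$, and take unit vectors with $Su=\sigma v$. If $H$ is symmetric then so is $S$, and by the Takagi factorization we may take $u=\bar v$. Then $R=\sigma^{-1}\bar vv^*$ is feasible and attains the lower bound. This covers $m=1$. For $m\geq 2$ and general $H$, write $u=c_1\bar v+c_2\bar e$, where $e\perp v$ is a unit vector and $c_2\ge0$. With $U=[v\ e]$, the symmetric matrix
\[
R=\sigma^{-1}\bar U\begin{bmatrix}c_1&c_2\\ c_2&-\bar c_1\end{bmatrix}U^*
\]
satisfies $SRv=v$. Its only nonzero singular values are $1/\sigma$, twice.
\end{proof}

The next lemma explains the role of $\II$. It exhibits a family of covariances that produces the response $Z$ and has total Gaussian relative entropy $\II(Z)$.

\begin{lem}\label{lem:profile}
For $Z=P+jQ\in\YY$ and $x\in\mathbb R$, let
\[
V(x)=(1+x^2)\,P\big((xP-Q)^2+I\big)^{-1}P\in\Sym .
\]
Then $V(x)\succ0$ and $I-V(x)^{-1}=2T(x)$, where
\begin{gather*}
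T(x)=\frac{A_0+xA_1}{2(1+x^2)},\\
A_0=I-P^{-1}(Q^2+I)P^{-1},\qquad A_1=QP^{-1}+P^{-1}Q .
\end{gather*}
In particular $|V(x)-I|\le C/(1+|x|)$, locally uniformly in $Z$. Moreover,
\begin{align}
\frac1\pi\int_{\mathbb R}\frac{V(x)-I}{1-jx}\,dx&=Z-I,\label{eq:mom}\\
\frac12\int_{\mathbb R}\big(\tr V(x)-m-\log\det V(x)\big)\,dx&=\II(Z).\label{eq:ent}
\end{align}
\end{lem}

\begin{proof}
The formula for $T$ follows by expanding $V^{-1}$. Integrals below are principal values at infinity. If $F$ is analytic in the closed lower half-plane and $F(x)=F_1/x+O(x^{-2})$, then closing the contour gives $\int F\,dx=j\pi F_1$.

The matrix $xP-Q-jI$ is singular only when $\im x>0$. So the rule applies to
\[
F(x)=P(xP-Q-jI)^{-1}P=P/x+(Q+jI)/x^2+O(x^{-3}),
\]
and also to $xF(x)-P$. For real $x$ we have $\im F(x)=V(x)/(1+x^2)$. Hence
\begin{equation}\label{eq:PQ}
\int\frac{V(x)}{1+x^2}\,dx=\pi P,\qquad\int\frac{xV(x)}{1+x^2}\,dx=\pi Q,
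\end{equation}
which gives \eqref{eq:mom}.

Next let $K=(Q+jI)P^{-1}$ and apply the rule to
\[
F(x)=\log\det\frac{xI-K}{x-j}=\frac{jm-\tr K}{x}+O(x^{-2}).
\]
On the real line $2\re F=-\log\det V$. Therefore $-\int\log\det V\,dx=2\pi(\tr P^{-1}-m)$. Finally $V-I=2TV$, so \eqref{eq:PQ} gives
\[
\int\tr(V-I)\,dx=\pi\tr(A_0P+A_1Q)=\pi\tr(P-P^{-1}+QP^{-1}Q).
\]
Adding the last two identities yields \eqref{eq:ent}.
\end{proof}

\section{Random passive environments}

Fix a band $\Omega=[\omega_-,\omega_+]\subset(0,\infty)$, with interior $\Omega^\circ$. Fix a \emph{modal density} $\nu$, which is a positive Lipschitz probability density on $\Omega$. Fix a \emph{coupling strength} $a$, which is Lipschitz on $\mathbb R$, positive on $\Omega^\circ$ and zero elsewhere. Put $\lambda_n=\log n/n$. The following assumptions are in force throughout.

\begin{itemize}
\item[(A1)] The frequencies $\omega_1\le\dots\le\omega_n$ lie in $\Omega$ and are deterministic. Uniformly over intervals $E\subset\Omega$,
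\[
\#\{k:\omega_k\in E\}=n\int_E\nu+o(\log n).
\]
\item[(A2)] The damping $\gamma=\gamma_n$ is positive, and $\gamma_n/\lambda_n\to\kappa\in[0,\infty)$.
\item[(A3)] The mode shapes $\varphi_1,\dots,\varphi_n$ are independent copies of a random vector $\varphi$ with support $\mathbb R^m$, $\E\varphi\varphi^T=I$, and $\E e^{c|\varphi|^2}<\infty$ for some $c>0$.
\end{itemize}
The \emph{Gaussian case} is $\varphi\sim N(0,I)$. Let $W_k\in\Sym$ be the block-diagonal part of $\varphi_k\varphi_k^T$. The environment $\Delta_n$ has transfer function
\[
Y_n(s)=\sum_{k=1}^nt_k(s)W_k,\qquad t_k(s)=\frac{a(\omega_k)}{\pi n\nu(\omega_k)}\cdot\frac{2s}{s^2+2\gamma s+\omega_k^2}.
\]
For a single group this is the passive structure
\[
\ddot q_k+2\gamma\dot q_k+\omega_k^2q_k=g_k^Tu_2,\qquad y_2=\sum_kg_k\dot q_k,\qquad g_k=\Big(\frac{2a(\omega_k)}{\pi n\nu(\omega_k)}\Big)^{1/2}\varphi_k .
\]
For several groups there is one such structure per group.

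The \emph{mean environment} is $Y_\infty(s)I$, where
\[
Y_\infty(s)=\frac1\pi\int_\Omega\frac{2s\,a(\xi)}{s^2+\xi^2}\,d\xi .
\]
Since $a$ is Lipschitz, $Y_\infty$ extends continuously to $\overline{\Cp}$, and it vanishes at infinity. For $\omega\ge0$ we have $Y_\infty(j\omega)=a(\omega)+j\chi(\omega)$ with $\chi$ real.

\begin{lem}\label{lem:est}
Fix $c_0>0$. The following hold uniformly for $\re s+\gamma\ge c_0\lambda_n$ and $\im s\ge0$.
\begin{itemize}
\item[(i)] $|t_k(s)|\le C\,a(\omega_k)/\big(n(\lambda_n+|\im s-\omega_k|)\big)$, and
\[
\sum_k|t_k|\le C\log n,\qquad\sum_k|t_k|^2\le\frac C{\log n},\qquad\sum_k|t_k'|\le\frac C{\lambda_n}.
\]
\item[(ii)] $\E Y_n(s)=Y_\infty(s+\gamma)I+o(1)$.
\item[(iii)] Let $d/\lambda_n\to\beta>0$, let $\omega$ range over a compact subset of $\Omega^\circ$, and put $M=nd\,\nu(\omega)$ and $x_k=(\omega_k-\omega)/d$. A bounded interval $E$ contains $M|E|+o(M)$ of the $x_k$. For bounded $x_k$ and $z$ in a compact subset of $\Cp$,
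\[
t_k(j\omega-\gamma+dz)=\frac{a(\omega)}{\pi M}\Big(\frac1{z-jx_k}+o(1)\Big).
\]
\end{itemize}
\end{lem}

\begin{proof}
Put $s'=s+\gamma$ and $\tilde\xi=(\xi^2-\gamma^2)^{1/2}=\xi+O(\gamma^2)$. For $\xi\in\Omega$,
\[
\frac{2s}{s^2+2\gamma s+\xi^2}=\frac{1+j\gamma/\tilde\xi}{s'-j\tilde\xi}+\frac{1-j\gamma/\tilde\xi}{s'+j\tilde\xi}=\frac{1+O(\gamma)}{s'-j\xi}+\frac{1+O(\gamma)}{s'+j\xi}.
\]
Each denominator has modulus at least $c(\lambda_n+|\im s-\xi|)$. By (A1), an interval of length $\lambda_n$ contains $O(\log n)$ frequencies. Summing over such intervals gives (i). Part (iii) follows from the same expansion and (A1).

For (ii), the terms $O(\gamma)$ contribute $O(\gamma\log n)$. The functions $\xi\mapsto a(\xi)/(\nu(\xi)(s'\mp j\xi))$ have supremum and total variation $O(1/\lambda_n)$. By (A1) and integration by parts, replacing their average over the $\omega_k$ by their integral against $\nu$ therefore costs $o(1)$.
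\end{proof}

By (A3) and Taylor expansion,
\begin{equation}\label{eq:mgf}
\log\E\exp\tr\big(T(W_k-I)\big)\le C|T|^2\qquad\text{for }T\in\Sym,\ |T|\le c.
\end{equation}
In the Gaussian case, whenever $2T\prec I$, the left side equals
\[
\Lambda(T)=-\tfrac12\log\det(I-2T)-\tr T\ge0 .
\]

We now show that $\Delta_n$ imitates a prescribed response near many frequencies. Given $\omega_0\in\Omega^\circ$ and $Z\in\YY$, take $V$ from Lemma~\ref{lem:profile} and define
\[
\Phi(z)=Y_\infty(j\omega_0)I+\frac{a(\omega_0)}\pi\int_{\mathbb R}\frac{V(x)-I}{z-jx}\,dx,\qquad z\in\Cp .
\]
Then $\Phi(1)=j\chi(\omega_0)I+a(\omega_0)Z$ by \eqref{eq:mom}, and $\Phi(z)\to Y_\infty(j\omega_0)I$ as $z\to+\infty$. Let $D=\{|z-1|\le1/2\}$ and $d=\beta\lambda_n$. Call $\omega$ an \emph{$\varepsilon$-match at depth $\beta$} if
\[
|\omega-\omega_0|\le\varepsilon\qquad\text{and}\qquad|Y_n(j\omega-\gamma+dz)-\Phi(z)|\le\varepsilon\quad\text{for all }z\in D .
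\]

\begin{prop}\label{prop:match}
Given $\omega_0$, $Z$ and $\varepsilon>0$, there is $h\in(0,\infty)$ such that the following hold for every $\beta>0$ and all sufficiently large $n$.
\begin{itemize}
\item[(i)] If $\beta h<1$, then with probability at least $1-\exp(-n^{1-\beta h})$ there are at least $n^{1-\beta h}$ $\varepsilon$-matches at depth $\beta$, separated by at least $(\log n)^5/n$.
\item[(ii)] If $\beta h>1$, such a match exists with probability at least $n^{1-\beta h}$.
\end{itemize}
In the Gaussian case, any $h>\nu(\omega_0)\II(Z)$ has this property.
\end{prop}

\begin{proof}
Choose $L$ so that restricting the integral in $\Phi$ to $[-L,L]$ changes $\Phi$ by at most $\varepsilon/6$ on $D$. Choose $\eta\in(0,\varepsilon]$ so that $[\omega_0-\eta,\omega_0+\eta]\subset\Omega^\circ$, and so that replacing $\omega_0$ by any point of this interval causes a further change of at most $\varepsilon/6$. Let $w=(\log n)^5/n$, and place $N\ge cn/(\log n)^5$ \emph{centres} in the interval, at spacing $3w$.

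For a centre $\omega$ put $s=j\omega-\gamma+dz$. By Lemma~\ref{lem:est}, $\E Y_n(s)=Y_\infty(j\omega)I+o(1)$ on $D$. Split
\[
Y_n(s)-\E Y_n(s)=\sum_kt_k(s)(W_k-I)
\]
into three sums. The \emph{core} has $|\omega_k-\omega|\le Ld$, the \emph{rim} has $Ld<|\omega_k-\omega|\le w$, and the \emph{far field} contains the rest. Call the centre \emph{successful} if, on $D$, the rim is at most $\varepsilon/6$ and the core is within $\varepsilon/6$ of
\begin{equation}\label{eq:target}
\frac{a(\omega)}\pi\int_{-L}^L\frac{V(x)-I}{z-jx}\,dx .
\end{equation}
Call it \emph{spoiled} if the far field exceeds $\varepsilon/6$ somewhere on $D$. For large $n$, a successful centre that is not spoiled is a match. Successes at different centres are independent. We shall use Cauchy's bound: the supremum on $D$ of the norm of an analytic function is at most three times its mean on the circle $\Gamma=\{|z-1|=3/4\}$.

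\emph{Step 1: the probability of success.} On $\Gamma$ the rim has mean zero and variance $O(1/\log n)$. So it meets its requirement with probability tending to one, independently of the core.

In the Gaussian case, consider the law under which $\varphi_k\sim N(0,V(x_k))$ independently for $k$ in the core. Under this law $\E W_k=V(x_k)$. By Lemma~\ref{lem:est}(iii), the mean of the core is \eqref{eq:target} up to $o(1)$, and its variance is $O(1/M)$. So the core meets its requirement with probability tending to one. Under the same law, the log-likelihood ratio to the original law has variance $O(M)$ and mean
\[
\tfrac12\sum_{\rm core}\big(\tr V(x_k)-m-\log\det V(x_k)\big)\le M\big(\II(Z)+o(1)\big).
\]
Here we used \eqref{eq:ent}, whose integrand is nonnegative. By Chebyshev's inequality and change of measure, the original probability of success is at least $\exp(-M\II(Z)-o(M))$. Now $M=\beta\nu(\omega)\log n$. Given $h'>\nu(\omega_0)\II(Z)$, this probability is therefore at least $n^{-\beta h'}$, once $\eta$ is small and $n$ is large.

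In the general case, let $v_k$ be column number $1+(k\bmod m)$ of $(mV(x_k))^{1/2}$. The average of $v_kv_k^T$ over $m$ consecutive indices is $V(x_k)+o(1)$. By Lemma~\ref{lem:est}(iii) there is $\delta>0$, independent of $\beta$, such that for large $n$ the core meets its requirement whenever $|\varphi_k-v_k|\le\delta$ for all its indices. The $v_k$ lie in a fixed compact set and $\varphi$ has full support. So each of these at most $3LM$ independent events has probability at least some fixed $c_*>0$. Again the probability of success is at least $n^{-\beta h'}$, with $h'$ independent of $\beta$.

\emph{Step 2: few centres are spoiled.} Let $F_i(z)$ be the far field of centre $i$, evaluated at the corresponding point $s_i$. Let $\|F\|$ be the largest absolute value of the real or imaginary part of an entry of $F$. Fix $z\in\Gamma$ and a set $B$ of $b$ centres. Then $\sum_{i\in B}\|F_i(z)\|$ is the maximum of at most $(4m^2)^b$ expressions of the form $\sum_k\tr(T_k(W_k-I))$, where $T_k\in\Sym$ is deterministic and
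\[
|T_k|\le\sum_{i\in B:\ k\text{ far from }i}|t_k(s_i)| .
\]
Lemma~\ref{lem:est}(i) and the spacing of the centres give
\[
\max_k|T_k|\le\frac{C\log n}{nw}=\frac C{(\log n)^4},\qquad\sum_k|T_k|\le Cb\log n .
\]
Hence $\sum_k|T_k|^2\le Cb/(\log n)^3$, and \eqref{eq:mgf} yields
\[
\E\exp\Big((\log n)^2\sum_{i\in B}\|F_i(z)\|\Big)\le n^{Cb}.
\]
By Jensen's inequality, the same bound holds with each $\|F_i(z)\|$ replaced by its mean over $\Gamma$. That mean is at least $c\varepsilon$ for a spoiled centre. Apply Markov's inequality and sum over the at most $n^b$ sets $B$. For large $n$ and all $b\ge1$, this gives
\begin{equation}\label{eq:spoil}
\Pr(\text{at least }b\text{ centres are spoiled})\le\exp\big(-b(\log n)^{3/2}\big).
\end{equation}

\emph{Step 3: counting.} Take any $h>h'$ and put $\mu=Nn^{-\beta h'}$, so that $\mu/n^{1-\beta h}\to\infty$. Suppose $\beta h<1$. By the binomial tail bound, at least $\mu/2$ centres succeed, except with probability $e^{-\mu/8}$. By \eqref{eq:spoil}, fewer than $\mu/4$ are spoiled, except with probability $e^{-\mu/4}$. This proves (i). For (ii), some centre succeeds with probability at least $\min(\mu,1)/2$, and \eqref{eq:spoil} applies with $b=1$.
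\end{proof}

A match with a suitable $\Phi$ produces an unstable pole.

\begin{lem}\label{lem:rouche}
Suppose that
\[
\det\big(I+G(j\omega_0)Y_\infty(j\omega_0)\big)\ne0,\qquad\det\big(I+G(j\omega_0)\Phi(1)\big)=0,
\]
and let $0<\rho<1/2$. There is $\varepsilon>0$ with the following property. If $\beta(1-\rho)>\kappa$ and $n$ is large, then for every $\varepsilon$-match $\omega$ at depth $\beta$, the loop $\Sigma_1\|\Delta_n$ has a pole $j\omega-\gamma+dz\in\Cp$ with $|z-1|<\rho$.
\end{lem}

\begin{proof}
The function $f(z)=\det(I+G(j\omega_0)\Phi(z))$ vanishes at $1$ and has a nonzero limit at $+\infty$. So it has no zero on some circle $|z-1|=\rho'\le\rho$. For large $n$ the map $z\mapsto s=j\omega-\gamma+dz$ sends the enclosed disc into $\Cp$, and to within $2\varepsilon$ of $j\omega_0$. If $\varepsilon$ is small, continuity of $G$ gives
\[
|\det(I+G(s)Y_n(s))-f(z)|<|f(z)|
\]
on that circle. The choice of $\varepsilon$ does not involve $\beta$. Rouch\'e's theorem completes the proof.
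\end{proof}

\section{Passivity as a necessary condition for stable interaction with a random environment}

We give two versions of the converse theorem. The first concerns light damping and needs no assumption on $\Sigma_1$ beyond those of Section 2. In part (iii), the $\Delta_n$ may have any joint law.

\begin{thm}\label{thm:converse}
Assume (A1)--(A3) with $\gamma_n=o(\log n/n)$.
\begin{itemize}
\item[(i)] If $\Sigma_1$ is passive, then $\Sigma_1\|\Delta_n$ is finite-gain stable for every draw.
\item[(ii)] Let $\Sigma_1$ be active at some frequency in $\Omega^\circ$, and let $0<\delta<1$. For all large $n$, with probability at least $1-\exp(-n^{1-\delta})$, the loop $\Sigma_1\|\Delta_n$ has at least $n^{1-\delta}$ poles in $\Cp$.
\item[(iii)] With probability one, the following holds for all $\Sigma_1$ at once. If $\Sigma_1\|\Delta_n$ is finite-gain stable for infinitely many $n$, then $\Sigma_1$ is active at no frequency in $\Omega^\circ$. For a single group, this says that $G(j\omega)+G(j\omega)^*\succeq0$ on $\Omega$.
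\end{itemize}
\end{thm}

\begin{proof}
Part (i) is the passivity theorem. Indeed, let $s\in\overline{\Cp}$ and $v=-G(s)Y_n(s)v$, and put $u=Y_n(s)v$. Then $\re v^*u=-\re u^*G(s)u\le0$. Each nonzero $t_k(s)$ has positive real part, so $t_k(s)W_kv=0$ for all $k$. Hence $u=0$ and $v=0$.

For (ii), note first that the set of active frequencies is open. Indeed, if $Y\in\YY$ witnesses activity at $\omega$, the nonconstant polynomial $\zeta\mapsto\det(I+\zeta G(j\omega)Y)$ has a root at $1$. For nearby $\omega$ it has a root $\zeta$ near $1$, and $\zeta Y\in\YY$. Next, $\det(I+GY_\infty)$ is analytic in $\Cp$, continuous up to the axis, and tends to $1$ at infinity. By the reflection principle it cannot vanish on an interval of the axis.

We can thus choose an active $\omega_0\in\Omega^\circ$ at which this determinant is nonzero. For a witness $Y$, put $Z=(Y-j\chi(\omega_0)I)/a(\omega_0)\in\YY$. Then $\Phi(1)=Y$, and Lemma~\ref{lem:rouche} with $\rho=1/4$ supplies $\varepsilon$. Take $h$ from Proposition~\ref{prop:match} and put $\beta=\delta/h$. Each of the $n^{1-\delta}$ matches gives a pole in $\Cp$. These poles are distinct, because $d$ is much smaller than the separation of the matches.

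For (iii), take a countable dense set of pairs $(\omega_0',Z')$ and all rational $\varepsilon'>0$. For each such triple use the depth $1/(2h)$. By Proposition~\ref{prop:match} and the Borel--Cantelli lemma, almost surely every triple has a match for all large $n$. This event does not involve $\Sigma_1$.

Now let $\Sigma_1$ be active somewhere in $\Omega^\circ$, and choose $\omega_0,Z,\varepsilon$ as in (ii). The restriction of $\Phi$ to $D$ depends continuously on $(\omega_0,Z)$. So, for a sufficiently close pair in the countable set and $\varepsilon'<\varepsilon/2$, every $\varepsilon'$-match for that pair is an $\varepsilon$-match for $(\omega_0,Z)$. Lemma~\ref{lem:rouche} gives a pole in $\Cp$ for all large $n$.
\end{proof}

Take a single group, and one random sequence for each of countably many bands whose interiors exhaust $(0,\infty)$. Almost surely, stability with these environments is then equivalent to passivity, for every $\Sigma_1$.

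For one port, even a long lossless line detects a lack of passivity, because its phase sweeps through all values. This is the mechanism behind delay-independent stability \cite{CL}. For several ports, having many resonances is not enough. The non-passive system
\[
G=\begin{bmatrix}1&3\\0&1\end{bmatrix}
\]
is stable with every passive environment of the form $y(s)I$, including the mean environment, since $\det(I+yG)=(1+y)^2$. Theorem~\ref{thm:converse} shows that a typical lightly damped environment destabilizes it nevertheless.

\begin{rem}
Let $\Sigma_1$ be a $C^1$ nonlinear state-space system with an equilibrium at the origin, where its output vanishes. Suppose its linearization there is exponentially stable and active somewhere in $\Omega^\circ$. By Lyapunov's indirect method, the coupled equilibrium is unstable with the probability given in (ii).
\end{rem}

\begin{rem}
Suppose the frequencies are instead drawn independently from $\nu$, independently of the mode shapes. The poles in (ii) then still exist with probability tending to one. The proof of Proposition~\ref{prop:match} uses (A1) in two ways. Step 2 needs $O(nw)$ frequencies in every interval of length $w$, which follows from binomial tail bounds. The rest of the proof needs, at the centre in question, that $\sum_kt_k=Y_\infty(j\omega)+o(1)$ on $D$, that $\sum_k|t_k|^2$ has mean $o(1)$ on $\Gamma$, and that the $x_k$ are equidistributed in $[-L,L]$. By the Chebyshev and Markov inequalities, each centre has these properties with probability $1-o(1)$. So at least half of the centres have them with probability tending to one, and the proof applies to that half.
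\end{rem}

Theorem~\ref{thm:converse} does not say how much damping makes passivity unnecessary. The second version determines this. Say that the \emph{mean loop is stable} if $\det(I+GY_\infty)$ has no zero in $\overline{\Cp}$. For $\omega\in\Omega^\circ$ define
\[
J(\omega)=\inf\Big\{\II(Z):\ Z\in\YY,\ \det\big(I+G(j\omega)(j\chi(\omega)I+a(\omega)Z)\big)=0\Big\},
\]
and let
\[
\kappa_*=\sup_{\omega\in\Omega^\circ}\frac1{\nu(\omega)J(\omega)} .
\]
Then $\kappa_*>0$ exactly when $\Sigma_1$ is active somewhere in $\Omega^\circ$. If the mean loop is stable, there is $\varepsilon_0>0$ such that
\begin{equation}\label{eq:margin}
\det(I+G(s)Y)\ne0\qquad\text{whenever }s\in\overline{\Cp}\text{ and }|Y-Y_\infty(s)I|\le2\varepsilon_0 .
\end{equation}
In that case $J$ is bounded away from zero, and $\kappa_*<\infty$.

\begin{thm}\label{thm:sharp}
Assume (A1) and (A2), with Gaussian mode shapes. Suppose that the mean loop is stable and that $\kappa_*>0$. Put $\theta=\kappa/\kappa_*$.
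\begin{itemize}
\item[(i)] Let $\theta<1$ and $0<\delta<1-\theta$. For all large $n$, with probability at least $1-\exp(-n^{1-\theta-\delta})$, the loop $\Sigma_1\|\Delta_n$ has at least $n^{1-\theta-\delta}$ poles in $\Cp$. The largest real part $\alpha_n$ of a pole satisfies
\[
\frac{n\,\alpha_n}{\log n}\longrightarrow\kappa_*-\kappa\qquad\text{in probability}.
\]
\item[(ii)] Let $\theta>1$. Then $\Sigma_1\|\Delta_n$ fails to be finite-gain stable with probability $n^{1-\theta+o(1)}$.
\end{itemize}
\end{thm}

\begin{proof}
\emph{Existence of poles.} Given $h>1/\kappa_*$, choose $\omega_0$ and a $Z$ that is feasible for $J(\omega_0)$, with $\nu(\omega_0)\II(Z)<h$. Given $\beta>\kappa$, choose a small $\rho$ with $\beta(1-\rho)>\kappa$. Apply Lemma~\ref{lem:rouche} and then Proposition~\ref{prop:match}.

Letting $\beta\downarrow\kappa$ and $h\downarrow1/\kappa_*$ gives the count in (i) and the lower bound on the probability in (ii). In case (i) we may instead take $\beta$ just below $\kappa_*$, with $\beta h<1$ and $\rho$ small. This gives $\alpha_n/\lambda_n\ge\kappa_*-\kappa-o(1)$ in probability.

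\emph{Absence of poles.} Let $d\ge\gamma$ with $d/\lambda_n\to\beta>0$. We claim that for every positive $\theta'<\beta/\kappa_*$,
\begin{equation}\label{eq:claim}
\Pr(\text{there is a pole with }\re s\ge d-\gamma)\le n^{1-\theta'+o(1)} .
\end{equation}
Taking $d=\gamma$ then completes (ii), and taking $\beta$ just above $\kappa_*$ completes (i).

For $\tau\in[0,1]$ let $Y^\tau=(1-\tau)Y_\infty I+\tau Y_n$. The function $\det(I+GY^\tau)$ tends to $1$ at infinity, uniformly in $\tau$, and has no zeros when $\tau=0$. By the argument principle, it suffices to show that for all $\tau$ it has no zero on the line $s=d-\gamma+j\omega$. By symmetry we take $\omega\ge0$.

We have $\max_k|W_k|\le(\log n)^2$, except with probability at most $n\exp(-c(\log n)^2)$ for large $n$. On this event $Y^\tau=o(1)$ for $\omega\ge(\log n)^3$, and $|Y_n'|\le Cn\log n$ on the line, by Lemma~\ref{lem:est}(i). Take a grid of mesh $1/(n(\log n)^2)$ in $[0,(\log n)^3]$. It has $n^{1+o(1)}$ points, and $Y^\tau$ varies by $o(1)$ between neighbours. At each grid point we exhibit an event, with failure probability $O(n^{-\theta'})$, that excludes zeros even after perturbations of size $o(1)$. A union bound then proves \eqref{eq:claim}.

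\emph{Frequencies where $a$ is small.} Given $\delta_1>0$, choose a compact interval $\Omega'\subset\Omega^\circ$ outside which $a\le\delta_1$. For $\omega\notin\Omega'$ we have $a(\omega_k)\le\delta_1+C|\omega-\omega_k|$. Lemma~\ref{lem:est}(i) then gives, for large $n$,
\[
\max_k|t_k|\le\frac{C\delta_1}{\log n},\qquad\sum_k|t_k|^2\le\frac{C\delta_1^2}{\log n},
\]
with $C$ independent of $\delta_1$. Apply \eqref{eq:mgf} and Markov's inequality to the real and imaginary part of each entry of $Y_n-\E Y_n$, multiplied by $\pm c\log n/\delta_1$. This gives
\[
\Pr\big(|Y_n-\E Y_n|>\varepsilon_0\big)\le Cn^{C-c\varepsilon_0/\delta_1}.
\]
Fix $\delta_1$ so that the right side is $O(n^{-\theta'})$. Off this event, Lemma~\ref{lem:est}(ii) and \eqref{eq:margin} exclude zeros.

\emph{Frequencies in $\Omega'$.} Put $X=(Y_n(s)-\E Y_n(s))/a(\omega)$. By Lemma~\ref{lem:est}(ii),
\[
Y^\tau(s)=j\chi(\omega)I+a(\omega)(I+\tau X)+o(1).
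\]
Choose $\theta'<\theta''<\beta/\kappa_*$ and let $h(\omega)=\theta''/(\beta\nu(\omega))$, so that $h(\omega)<J(\omega)$. The determinant in the definition of $J$ does not vanish on the compact set
\[
\{(\omega,Z):\ \omega\in\Omega',\ \II(Z)\le h(\omega)\},
\]
and so it is bounded away from zero there. It therefore suffices to prove that
\begin{equation}\label{eq:seg}
\Pr\big(\text{the segment from }I\text{ to }I+X\text{ leaves }\{\II<h(\omega)\}\big)=O(n^{-\theta'}).
\end{equation}

For $Z\in\YY$ take $V,T,A_0,A_1$ from Lemma~\ref{lem:profile}, and define
\[
\ell_Z(X)=\frac\pi2\tr(A_0\re X+A_1\im X),\qquad\Lambda_Z=\int_{\mathbb R}\Lambda(T(x))\,dx\ge0 .
\]
Since $I-2T=V^{-1}$, we have
\[
\tr\big(T(V-I)\big)-\Lambda(T)=\tfrac12(\tr V-m-\log\det V).
\]
Integrating, and using \eqref{eq:mom} and \eqref{eq:ent}, gives
\begin{equation}\label{eq:dual}
\ell_Z(Z-I)=\II(Z)+\Lambda_Z .
\end{equation}

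With $M$ and $x_k$ as in Lemma~\ref{lem:est}(iii), write $M\ell_Z(X)=\sum_k\tr(T_k(W_k-I))$, where
\[
T_k=\frac{\pi M}{2a(\omega)}\big(A_0\re t_k+A_1\im t_k\big).
\]
For $|x_k|\le L$ we have $T_k=T(x_k)+o(1)$, and $I-2T(x)$ is uniformly positive definite. For $|x_k|>L$ we have $|T_k|\le C/|x_k|$. So, for large $L$, these indices contribute at most $CM/L$ to $\sum_k\Lambda(T_k)$. Letting first $n$ and then $L$ tend to infinity gives
\[
\log\E e^{M\ell_Z(X)}=M(\Lambda_Z+o(1)),
\]
uniformly on $\Omega'$. By Markov's inequality and \eqref{eq:dual}, for each $\delta_2>0$,
\begin{equation}\label{eq:chernoff}
\Pr\big(\ell_Z(X)\ge\ell_Z(Z-I)-\delta_2\big)\le\exp\big(-M(\II(Z)-\delta_2-o(1))\big).
\end{equation}

Let $2\delta_2<\min h$. Cover the compact set $\{\min h\le\II\le\max h\}$ by finitely many neighbourhoods of points $Z_i$, chosen so that on the $i$th neighbourhood
\[
\ell_{Z_i}(Z-I)\ge\ell_{Z_i}(Z_i-I)-\delta_2,\qquad\II(Z)\le\II(Z_i)+\delta_2 .
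\]
If the segment leaves $\{\II<h(\omega)\}$, then $\II(I+\tau X)=h(\omega)$ for some $\tau\in(0,1]$. This point lies in one of the neighbourhoods. For the corresponding $i$ we have $\II(Z_i)\ge h(\omega)-\delta_2$ and
\[
\tau\,\ell_{Z_i}(X)\ge\ell_{Z_i}(Z_i-I)-\delta_2>0,
\]
where positivity follows from \eqref{eq:dual}. Since $\tau\le1$, the event in \eqref{eq:chernoff} occurs for $Z_i$. The probability in \eqref{eq:seg} is therefore at most
\[
C\exp\big(-M(h(\omega)-2\delta_2-o(1))\big)\le n^{-\theta''+C\delta_2+o(1)} .
\]
A small $\delta_2$ gives \eqref{eq:seg}.
\end{proof}

For a single environment the threshold can be read off a frequency response plot. Let $\sigma(\omega)$ be the norm of the scattering matrix
\[
S(\omega)=\big(I+Y_\infty(j\omega)G(j\omega)\big)^{-1}\big(I-\overline{Y_\infty(j\omega)}\,G(j\omega)\big).
\]

\begin{cor}
Under the assumptions of Theorem~\ref{thm:sharp}, with a single group, let
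\[
\kappa_0=\sup_{\omega\in\Omega^\circ}\frac{\sigma(\omega)^2-1}{2\pi\nu(\omega)} .
\]
Then $\kappa_0/2\le\kappa_*\le\kappa_0$, and $\kappa_*=\kappa_0$ if $\Sigma_1$ is reciprocal. In particular, for one port,
\[
\kappa_*=\sup_{\omega\in\Omega^\circ}\frac{-2a(\omega)\re G(j\omega)}{\pi\nu(\omega)\,|1+Y_\infty(j\omega)G(j\omega)|^2}.
\]
\end{cor}

\begin{proof}
Apply Lemma~\ref{lem:scatter} with $H=G(j\omega)$ and $y=Y_\infty(j\omega)$. For $m=1$, the first identity in its proof gives $\sigma^2-1=-4a\re H/|1+yH|^2$.
\end{proof}

The modal overlap is $\mathcal M(\omega)=2\gamma n\nu(\omega)$. So $\kappa>\kappa_0$ is the criterion \eqref{eq:rule}, holding with a uniform margin as $n\to\infty$.

\section{Conclusions}

For bounded linear time-invariant systems, the necessity of passivity does not depend on an adversary. Within its band, a lightly damped structure with many random modes exposes a lack of passivity with overwhelming probability. For Gaussian mode shapes and a stable mean loop, the requirement is relaxed only when the modal overlap reaches order $\log n$, and Theorem~\ref{thm:sharp} gives the exact constant. The results are asymptotic in $n$, and they reach nonlinear systems only through linearization. Open problems include the behaviour at $\kappa=\kappa_*$, the value of the constant when the frequencies are also random, and the response of a nonlinear system far from equilibrium.

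\begin{thebibliography}{99}
\bibitem{CL} J. Chen and H. A. Latchman. Frequency sweeping tests for stability independent of delay. \emph{IEEE Trans. Autom. Control} 40, 1995.
\bibitem{CH} J. E. Colgate and N. Hogan. Robust control of dynamically interacting systems. \emph{Int. J. Control} 48, 65--88, 1988.
\bibitem{DZ} A. Dembo and O. Zeitouni. \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.
\bibitem{Doy} J. C. Doyle. Analysis of feedback systems with structured uncertainties. \emph{IEE Proc. D} 129, 1982.
\bibitem{ER} P. Erd\H{o}s and A. R\'enyi. On a new law of large numbers. \emph{J. Analyse Math.} 23, 1970.
\bibitem{GNR} F. Gamboa, J. Nagel and A. Rouault. Sum rules via large deviations. \emph{J. Funct. Anal.} 270, 2016.
\bibitem{KK} S. Z. Khong and C.-Y. Kao. Converse theorems for integral quadratic constraints. \emph{IEEE Trans. Autom. Control} 66, 2021. arXiv:1905.10600.
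\bibitem{KS17} S. Z. Khong and A. van der Schaft. Converse passivity theorems. arXiv:1701.00249, 2017.
\bibitem{KS18} S. Z. Khong and A. van der Schaft. On the converse of the passivity and small-gain theorems for input-output maps. \emph{Automatica} 97, 2018. arXiv:1707.00148.
\bibitem{Lle} F. B. Llewellyn. Some fundamental properties of transmission systems. \emph{Proc. IRE} 40, 1952.
\bibitem{Lyon} R. H. Lyon. Statistical analysis of power injection and response in structures and rooms. \emph{J. Acoust. Soc. Am.} 45, 1969.
\bibitem{MH} D. G. MacMartin and S. R. Hall. Control of uncertain structures using an $H_\infty$ power flow approach. \emph{J. Guid. Control Dyn.} 14, 1991.
\bibitem{Sch} M. R. Schroeder. Improvement of acoustic-feedback stability by frequency shifting. \emph{J. Acoust. Soc. Am.} 36, 1964.
\bibitem{Sku} E. Skudrzyk. The mean-value method of predicting the dynamic response of complex vibrators. \emph{J. Acoust. Soc. Am.} 67, 1980.
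\bibitem{Str} S. Stramigioli. Energy-aware robotics. In \emph{Mathematical Control Theory I}, 37--50. Springer, 2015.
\bibitem{TCD} R. Tempo, G. Calafiore and F. Dabbene. \emph{Randomized Algorithms for Analysis and Control of Uncertain Systems}, 2nd ed. Springer, 2013.
\bibitem{ZAO} X. Zheng, T. M. Antonsen and E. Ott. Statistics of impedance and scattering matrices in chaotic microwave cavities: single channel case. \emph{Electromagnetics} 26, 2006.
\end{thebibliography}

\end{document}
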